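# Moment-SOS hierarchy and exit through a degenerate boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment sum of squares (moment-SOS) hierarchy bounds the exit distribution of a polynomial diffusion by means of semidefinite programs of increasing degree $r$. The known convergence rates require the noise to be nondegenerate up to the boundary. We ask what happens when the noise vanishes there, and in particular how much probability the relaxations let escape through a boundary that the process never reaches. If the normal diffusion coefficient vanishes to order $k+1\ge2$, this probability is $\exp(-\Theta(r^{2k/(2k+1)}))$ in every dimension. If it vanishes to first order, the rate is set by the Feller ratio. On an interval we also find the leading constants, treat accessible endpoints, and determine when the hierarchy fails to converge.

## 1 Introduction

This paper studies the accuracy of semidefinite bounds for the exit problem of a stochastic differential equation (SDE). Our concern is the *rate* of convergence when the noise vanishes on part of the boundary, as it does in many models of finance and population dynamics.

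Bounds based on moments of occupation measures were computed by linear programming in [8] and by semidefinite programming in [11, 12]. Henrion, Junca and Velasco [9] interpreted the dual programs as a search for polynomial sub- and super-solutions, and they proved convergence for uniformly elliptic diffusions.

An algebraic rate on smooth domains was then obtained in [17]. On the ball, a variant of the hierarchy converges faster than any power of the degree [16]. Both results are upper bounds, and both assume ellipticity up to the boundary. For static polynomial optimization, optimal rates were recently announced in [3], see also [21]. These measure the cost of certifying that a fixed polynomial is positive. The errors studied here have another origin, since they occur on an interval, where certificates are exact.

Our starting point is the first numerical example of [9], taken from [8]:
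$$dX=(1+2X)\,dt+\sqrt2\,X\,dW\quad\text{on }(0,1).$$
It is not covered by these results, because the noise vanishes at $0$. The process never reaches $0$. Yet, according to [9, Table 1], the relaxations of degrees $2,4,\dots,10$ allow it to exit there with probability
$$0.35000,\quad 0.07843,\quad 0.01882,\quad 0.00497,\quad 0.00173 .$$
We ask for the law of this *spurious exit probability*. To our knowledge the question has not been considered. We obtain the following answers.

- In the example, its logarithm is asymptotic to $-3\cdot2^{-1/3}r^{2/3}$. Convergence is therefore not geometric.
- For scalar diffusions with one degenerate endpoint, we classify the behavior of both bounds. We give sharp constants in the stretched exponential, algebraic and logarithmic regimes, and we identify the only regime without convergence.
- In several variables, we find the exponent of the spurious exit probability through an inaccessible boundary component. We show that it limits the accuracy of the hierarchy for generic boundary data.

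Sections 2 and 3 set up the problem and its relaxations. Sections 4 and 5 treat the interval, and Section 6 treats several variables. Section 7 contains examples and Section 8 lists what remains open.

## 2 Exit problem with a degenerate boundary

Let $h_0,h_1$ be polynomials such that $\mathscr X:=\{h_0>0,\ h_1>0\}\subset\mathbb R^n$ is bounded and connected, with closure $\overline{\mathscr X}=\{h_0\ge0,\ h_1\ge0\}$. We assume that the boundary pieces $\Gamma_i:=\overline{\mathscr X}\cap\{h_i=0\}$ are nonempty and disjoint, and that $\nabla h_i\ne0$ on $\Gamma_i$. Consider
$$d\mathbf X=\mathbf b(\mathbf X)\,dt+\mathbf B(\mathbf X)\,d\mathbf W,\qquad \mathbf X(0)=x\in\mathscr X,$$
up to the exit time $\tau$ from $\mathscr X$. Here $\mathbf B$ is locally Lipschitz in $\mathscr X$, while $\mathbf b$ and $\mathbf A:=\frac12\mathbf B\mathbf B^{\mathsf T}$ are polynomial. As in [9], we write
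$$-Lv:=\sum_{i,j}a_{ij}\partial_i\partial_jv+\sum_ib_i\partial_iv .$$

We assume that $\mathbf A$ is positive definite on $\overline{\mathscr X}\setminus\Gamma_0$ and that
$$\nabla h_0\cdot\mathbf A\nabla h_0=h_0^{k+1}E$$
for an integer $k\ge0$ and a polynomial $E$ which is positive on $\Gamma_0$. Near $\Gamma_0$ let
$$\beta:=-Lh_0/E .$$
This ratio is positive when the process is pushed inward. For $k=0$ it is the ratio that appears in Feller's boundary test.

We also assume that there is a polynomial $\varphi$ such that
$$\varphi>1\quad\text{and}\quad L\varphi>1\quad\text{on }\overline{\mathscr X}.\tag{1}$$
Such a function is also used in [9]. By Dynkin's formula it ensures $\mathbb E[\tau]<\infty$.

The boundary data are a pair $g=(g_0,g_1)$ of polynomials, with $g_i$ used on $\Gamma_i$. The value to be computed is $v^*(x):=\mathbb E[g(\mathbf X(\tau))]$. For $g=(1,0)$ it is the probability of exit through $\Gamma_0$, denoted by $m^*$.

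## 3 Semidefinite relaxations

### 3.1 Primal and dual bounds

Let $P_r$ be the space of polynomials of degree at most $r$. We take $r$ large enough that $\varphi,g_0,g_1\in P_r$. Put $D:=r+d_0$, with $d_0\ge0$ fixed so that $LP_r\subset P_D$. Let $Q_D$ be the cone of polynomials
$$\sigma_0+\sigma_1h_0+\sigma_2h_1+\sigma_3h_0h_1,$$
where the $\sigma_j$ are SOS and each term lies in $P_D$. Let $Q_D^i$ be the sum of $Q_D$ and the multiples of $h_i$ in $P_D$. We have $Q_DQ_{D'}\subset Q_{D+D'}$. By Schmüdgen's theorem [18], every polynomial that is positive on $\overline{\mathscr X}$ lies in some $Q_D$.

The unknowns of the moment relaxation are linear functionals $\ell_\mu,\ell_0,\ell_1$ on $P_D$, nonnegative on $Q_D,Q_D^0,Q_D^1$ respectively, such that
$$\ell_\mu(Lv)+\ell_0(v)+\ell_1(v)=v(x)\qquad\forall v\in P_r.\tag{2}$$
Let $p_r^{\min}$ and $p_r^{\max}$ be the infimum and supremum of $\ell_0(g_0)+\ell_1(g_1)$. For $g=(1,0)$ we denote them by $m_r^-$ and $m_r^+$. Thus $m_r^+$ is the largest exit probability through $\Gamma_0$ allowed at degree $r$.

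The dual upper bound is
$$d_r^{\max}:=\inf\{v(x):v\in P_r,\ Lv\in Q_D,\ v-g_i\in Q_D^i,\ i=0,1\},$$
and $d_r^{\min}$ is defined symmetrically. A *super-solution* is a function with $Lv\ge0$ on $\overline{\mathscr X}$ and $v\ge g$ on $\partial\mathscr X$. A *sub-solution* satisfies the reverse inequalities. Let $e_r^{\max}$ and $e_r^{\min}$ be the best bounds $v(x)$ given by super- and sub-solutions in $P_r$.

**Lemma 1.** *We have*
$$d_r^{\min}\le p_r^{\min}\le e_r^{\min}\le v^*(x)\le e_r^{\max}\le p_r^{\max}\le d_r^{\max}.$$
*If $n=1$, $h_0=z$ and $h_1=1-z$, the three lower bounds coincide, and so do the three upper bounds.*

**Proof.** The outer inequalities are weak duality, and the inner ones follow from Dynkin's formula. Large multiples of $\pm\varphi$ are strict super- and sub-solutions. Hence Lagrange duality provides nonnegative measures on $\overline{\mathscr X},\Gamma_0,\Gamma_1$ that satisfy (2) and have value $e_r^{\max}$, and likewise for $e_r^{\min}$. This gives the other two inequalities. On $[0,1]$, the cone $Q_D$ contains every nonnegative element of $P_D$, by the Markov–Lukács theorem [19, Section 1.21]. $\Box$

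### 3.2 The scalar case

In this subsection and in Sections 4 and 5 we take $\mathscr X=(0,1)$, $h_0=z$, $h_1=1-z$ and $-Lv=av''+bv'$. We assume $b(0)\ne0$ and write $\beta$ for $\beta(0)$, so that
$$b(z)/a(z)\sim\beta z^{-k-1}\quad(z\to0),\qquad\beta\ne0.$$
It suffices to treat $g=(1,0)$, since the bounds for general data are $g_1(1)+(g_0(0)-g_1(1))m_r^\pm$.

Let $s:=\exp(-\int b/a)$ be the scale density, normalized by $s\sim z^{-\beta}$ when $k=0$, and let $S(z):=\int_z^1s$. Then $m^*=S(x)/S(0)$, which is zero if $S(0)=\infty$ [10, Section 5.5]. For $w:=-u'$ we have
$$Lu=aw'+bw=as\,(w/s)'.\tag{3}$$

Assumption (1) holds automatically. Indeed, take $w=\operatorname{sign}\beta$ near $0$, and extend it by solving $aw'+bw=f$ with $f$ continuous, positive and equal to $|b|$ near $0$. Approximate $-\int w$ in $C^2$ by a polynomial, rescale it, and add a constant.

Constants $c,C>0$ never depend on $r$. We use Markov's inequality and the inequalities of Nikolskii and Bernstein [20]: for $q\in P_r$, with norms on $[0,1]$,
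$$\|q\|_\infty\le Cr^2\|q\|_1,\qquad |q(\sin^2(\theta/2))|\le e^{r|\operatorname{Im}\theta|}\|q\|_\infty\quad(\theta\in\mathbb C).\tag{4}$$

**Lemma 2.**

*(i) Let $\tilde u\in C^2[0,1]$ satisfy $\pm L\tilde u\ge0$, $\tilde u(0)=1$ and $\tilde u(1)=0$. If $\tilde u$ is within $C^2$ distance $\delta$ of $P_r$, then $\pm(m_r^\pm-\tilde u(x))\le C\delta$.*

*(ii) If $\beta>0$, then $m_r^-=0$. Moreover $m_r^+$ is the infimum of $u(x)$ over $u\in P_r$ with $f:=Lu\ge0$, $u(0)=1$ and $u(1)=0$. Each such $u$ is nonincreasing and satisfies*
$$u(z)=\int_0^1S(\max(z,y))\frac{f(y)}{a(y)s(y)}\,dy\le u(x)\max\Big(1,\frac{S(z)}{S(x)}\Big).\tag{5}$$

*(iii) Let $S(0)<\infty$. Let $u$ be a polynomial super- or sub-solution, and put $\varepsilon:=|u(x)-m^*|$. Then $\|u-S/S(0)\|_\infty\le C\varepsilon$ and*
$$\varepsilon\ge\int_0^1\frac{G\,|Lu|}{as}\,dy,\qquad G(y):=\frac{(S(0)-S(\min(x,y)))\,S(\max(x,y))}{S(0)}.\tag{6}$$

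**Proof.** For (i), add $\pm C\delta\varphi$ to the approximating polynomial.

For (ii), note that $1/s\to0$ at $0$. By (3), every polynomial $u$ satisfies $w(z)/s(z)=\int_0^zLu/(as)$. A sub-solution is therefore nondecreasing, so $u(x)\le u(1)\le0$, and the sub-solution $0$ is optimal. A super-solution is nonincreasing. If it is not constant, replacing it by $(u-u(1))/(u(0)-u(1))$ does not increase $u(x)$. A second integration gives the identity in (5), and the inequality follows by comparing kernels.

For (iii), identity (3) shows that $\pm(u-S/S(0))$ is a concave function of $S$, nonnegative at both ends. Such a function is bounded by a constant times its value at a fixed interior point. Green's formula, with its nonnegative boundary terms dropped, gives (6). $\Box$

**Remark 1.** If $b(0)=0$, divide $a$ and $b$ by their largest common power of $z$. This changes neither $S$ nor the SOS bounds. Either the new drift is nonzero at $0$, or the new operator is elliptic on $[0,1]$. In the elliptic case $S$ is analytic, and the argument of Lemma 2(i) gives geometric convergence. Our results therefore describe the SOS bounds for all polynomials $a,b$ with $a>0$ on $(0,1]$.

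## 4 Stretched exponential rates

Let $\gamma_j:=4^{-j}\binom{2j}j$.

**Theorem 1.** *Let $k\ge1$.*

*(a) If $\beta>0$, then $m^*=m_r^-=0$ and*
$$\log m_r^+\sim-\Big(2+\frac1k\Big)\big(\gamma_k\,\beta\,r^{2k}\big)^{1/(2k+1)}.$$

*(b) If $\beta<0$, then for both signs*
$$\log|m_r^\pm-m^*|\sim-\Big(2+\frac1k\Big)\sin\Big(\frac\pi{4k+2}\Big)\big(|\beta|\,r^{2k}\big)^{1/(2k+1)}.$$

Part (a) uses two classical tools of weighted approximation: the equilibrium measure in an external field, and its discretization [13, 15]. The additional difficulty here is that the polynomial must satisfy a differential inequality.

For $0<\alpha<1$, let $G_\alpha$ be the Green function of the complement of $[\alpha,1]$ with pole at infinity. Let $\omega_\alpha$ be the harmonic measure of this complement at $0$. The map $y\mapsto1/y$ sends $\omega_\alpha$ to the arcsine law on $[1,1/\alpha]$. Hence, as $\alpha\to0$,
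$$G_\alpha(0)=\log\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\sim2\sqrt\alpha,\qquad\int y^{-k}\,d\omega_\alpha\sim\gamma_k\alpha^{-k}.\tag{7}$$

**Lemma 3.** *Let $k\ge1$, $\beta>0$, $\delta>0$ and $N:=(\gamma_k\beta r^{2k})^{1/(2k+1)}$. For large $r$ there are positive polynomials $w\in P_{r-1}$ and points $z_r\to0$ such that*
$$aw'+bw\ge0\ \text{ on }[0,z_r],\qquad w+|w'|\le e^{\delta N}\ \text{ on }[z_r,1],\qquad \log w(0)\ge\Big(2+\frac1k-\delta\Big)N.$$

**Proof of Lemma 3.** *The measure.* Fix $0<\beta'<\beta$. Let $R(z):=\sqrt{(z-\alpha)/(z-1)}$, holomorphic off $[\alpha,1]$, with $R(\infty)=1$. Let $T=\sum_{j\le k}T_jz^j$ be the Taylor polynomial at $0$ of
$$\frac1{R(z)}=\alpha^{-1/2}\exp\Big(\sum_{j\ge1}\frac{\alpha^{-j}-1}{2j}z^j\Big).$$
Then $T_j>0$, and $T_j\sim\gamma_j\alpha^{-j-1/2}$ as $\alpha\to0$. The function
$$H(z):=\beta'\,\frac{R(z)T(z)-1}{z^{k+1}}$$
is holomorphic off $[\alpha,1]$, including at $0$, and behaves like $\beta'T_k/z$ at infinity. By Cauchy's formula, $H(z)=\int d\lambda(y)/(z-y)$, where
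$$d\lambda(y)=\frac{\beta'|R(y)|\,T(y)}{\pi y^{k+1}}\,dy$$
is a positive measure on $[\alpha,1]$ of mass $\beta'T_k$.

By continuity we can choose $\alpha$ so that this mass equals $r':=2\lfloor(r-1)/2\rfloor$. Then $\alpha\to0$ and
$$r'\sqrt\alpha\sim\beta'\gamma_k\alpha^{-k}\sim N':=(\beta'/\beta)^{1/(2k+1)}N.$$
On $(\alpha,1)$ we have $\operatorname{Re}H=-\beta'z^{-k-1}$. So there is a constant $U_0$ such that the potential $U(z):=\int\log|z-y|\,d\lambda(y)-U_0$ equals $\beta'/(kz^k)$ on $[\alpha,1]$. The function $U-r'G_\alpha$ is bounded and harmonic off $[\alpha,1]$. Thus (7) gives
$$U(0)=r'G_\alpha(0)+\frac{\beta'}k\int y^{-k}d\omega_\alpha\sim\Big(2+\frac1k\Big)N'.\tag{8}$$

*The polynomial.* Split $[\alpha,1]$ into $r'/2$ intervals of $\lambda$-mass $2$, and choose a point $y_j$ in each. For a fixed $0<\eta<1$ put
$$w(z):=e^{-U_0}\prod_j\big((z-y_j)^2+\eta^2\alpha^2\big).$$
For any function $\chi$, the difference $2\sum_j\chi(y_j)-\int\chi\,d\lambda$ is bounded by twice the total variation of $\chi$. Hence, uniformly on $[0,1]$,
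$$\log w(z)=U(z+i\eta\alpha)+O(\log r),\qquad\frac{w'(z)}{w(z)}=\operatorname{Re}H(z+i\eta\alpha)+O\Big(\frac1{\eta\alpha}\Big).\tag{9}$$
Since $U(i\eta\alpha)\ge U(0)$, the claim on $w(0)$ follows from (8) when $\beta'$ is close to $\beta$.

*Away from the endpoint.* Put $z_r:=K\alpha$, with $K>1$ fixed. For $\alpha\le|\zeta|\le2$ we have $|T(\zeta)|\le Cr|\zeta|^k$, and therefore $|H(\zeta)|\le Cr|\zeta(\zeta-1)|^{-1/2}$. Integrating vertically gives, for $z\in[z_r,1]$,
$$U(z+i\eta\alpha)\le U(z)+Cr\sqrt{\eta\alpha}\le C(K^{-k}+\sqrt\eta)N,$$
with $C$ independent of $K$ and $\eta$. Also $|w'|\le rw/(\eta\alpha)$. The claim on $[z_r,1]$ follows when $K$ is large and $\eta$ is small.

*Near the endpoint.* Uniformly on bounded subsets of the closed upper half-plane,
$$\alpha^{k+1}H(\alpha\xi)\to H_\infty(\xi):=\beta'\,\frac{\sqrt{1-\xi}\,\sum_{j\le k}\gamma_j\xi^j-1}{\xi^{k+1}}.$$
The limit is continuous there, and $\operatorname{Re}H_\infty(\xi)\ge-\beta'\xi^{-k-1}$ for $\xi>0$. Decrease $\eta$, keeping $K$ fixed. By uniform continuity and (9), for large $r$ and $0<\xi\le K$,
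$$\alpha^{k+1}\frac{w'}w(\alpha\xi)\ge-\beta'\xi^{-k-1}-\frac{\beta-\beta'}2K^{-k-1}.$$
On the same range, $\alpha^{k+1}(b/a)(\alpha\xi)=(\beta+o(1))\xi^{-k-1}$ uniformly. Adding the two estimates gives $w'/w+b/a>0$ on $(0,z_r]$. $\Box$

**Proof of Theorem 1(a).** We have $S(0)=\infty$, so $m^*=0$, and $m_r^-=0$ by Lemma 2. With $w$ from Lemma 3, the polynomial
$$u(z):=\int_z^1w+Ce^{\delta N}\varphi(z)$$
is positive, and $Lu\ge0$ if $C$ is large. For large $r$ we have $u(x)\le C'e^{\delta N}$, while $u(0)\ge cr^{-2}w(0)$ by (4). Hence
$$\log m_r^+\le\log\frac{u(x)}{u(0)}\le-\Big(2+\frac1k-2\delta-o(1)\Big)N.$$

Conversely, let $u$ be as in Lemma 2(ii), and let $\beta'>\beta$. By (5),
$$\log u(y)\le\log u(x)+\frac{\beta'}{ky^k}+C\qquad(0<y\le1).$$
The function $\log|u|-rG_\alpha$ is subharmonic and bounded above off $[\alpha,1]$. Therefore
$$0=\log u(0)\le rG_\alpha(0)+\log u(x)+\frac{\beta'}k\int y^{-k}d\omega_\alpha+C.$$
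With $\alpha:=(\beta'\gamma_k/r)^{2/(2k+1)}$, (7) yields
$$-\log u(x)\le\Big(2+\frac1k+o(1)\Big)(\gamma_k\beta'r^{2k})^{1/(2k+1)}.$$
Let $\delta\to0$ and $\beta'\to\beta$. $\Box$

**Proof of Theorem 1(b).** Here $S$ is smooth on $[0,1]$. Write $S(\sin^2(\theta/2))=\sum_jc_j\cos j\theta$. Parts (i) and (iii) of Lemma 2 give
$$c\sup_{j>r}|c_j|\le|m_r^\pm-m^*|\le C\sum_{j>r}j^4|c_j|.\tag{10}$$
We estimate $c_j$ by the saddle point method, as is classical for such singularities [14]. An integration by parts gives
$$\pi jc_j=\operatorname{Im}\int_0^\pi e^{\Psi_j(\theta)}d\theta,\qquad\Psi_j(\theta):=\log\big(s(\sin^2(\theta/2))\sin\theta\big)+ij\theta.$$

Let $\psi:=\pi/(4k+2)$. Since $2k\psi<\pi/2$, the integrand tends to zero as $\theta\to0$ with $0\le\arg\theta\le\psi$. Deform the path into three pieces: a short fixed segment of the ray $\arg\theta=\psi$, a horizontal segment, and a vertical segment ending at $\pi$. The vertical integral is real, and the horizontal one is $O(e^{-cj})$.

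Put $N_j:=(|\beta|j^{2k})^{1/(2k+1)}$ and $\theta=2N_jt/j$. Locally uniformly in $\operatorname{Re}t>0$,
$$\Psi_j/N_j\to\Phi(t):=2it-t^{-2k}/k.$$
The point $t_0:=e^{i\psi}$ is a nondegenerate critical point of $\Phi$. Along the ray,
$$\operatorname{Re}\Phi(\rho t_0)=-(2\rho+\rho^{-2k}/k)\sin\psi$$
has a unique and nondegenerate maximum at $\rho=1$. Moreover $\operatorname{Re}\Psi_j\le-cN_j(\rho+\rho^{-2k})$ on the whole first segment. Hence the part outside any neighborhood of $t_0$ is exponentially smaller than $e^{N_j\operatorname{Re}\Phi(t_0)}$.

The function $\Psi_j$ has a critical point $\theta_j\sim2N_jt_0/j$. Translate the path locally so that it passes through $\theta_j$. Laplace's method then gives, for a complex constant $\kappa\ne0$,
$$\pi jc_j=\operatorname{Im}\Big[(\kappa+o(1))\frac{\sqrt{N_j}}j\,e^{\Psi_j(\theta_j)}\Big],\qquad\operatorname{Re}\Psi_j(\theta_j)\sim-\Big(2+\frac1k\Big)N_j\sin\psi.$$
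With (10), this proves the upper bound.

For the lower bound, regard $j$ as a real parameter. The derivative of $\operatorname{Im}\Psi_j(\theta_j)$ is $\operatorname{Re}\theta_j$, which is positive and of order $j^{-1/(2k+1)}$. So for some integer $j$ with $r<j\le r+Cr^{1/(2k+1)}$, the imaginary part of the bracket is at least half its modulus. Since $N_j\sim N_r$, the lower bound follows from (10). $\Box$

## 5 Algebraic rates

For $k=0$ the constants are given by extremal problems for entire functions, in the spirit of Bernstein's limit theorems for the approximation of $|z|^\alpha$ [20]. Let $\mathscr E$ be the set of nonzero entire functions $F$ that are nonnegative and integrable on $[0,\infty)$ and satisfy $|F(\xi)|\le C_Fe^{2|\operatorname{Im}\sqrt\xi|}$. Put
$$M_\beta(F):=\int_0^\infty F(\xi)\xi^{\beta-1}d\xi .$$
For negative noninteger $\beta$, this and all similar integrals are Hadamard finite parts at $0$. Define
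$$\Lambda_\beta:=\inf_{F\in\mathscr E}\frac{M_\beta(F)}{M_1(F)}\quad(\beta>1),\qquad\Lambda_\beta^\pm:=\inf\{M_1(F):F\in\mathscr E,\ M_\beta(F)=\pm1\}\quad(\beta<1).$$
For $\beta>0$, extremal problems of this kind are studied in [4] as embeddings between weighted Paley–Wiener spaces.

**Theorem 2.** *Let $k=0$. The constants $\Lambda$ used below are finite and positive.*

*(a) If $\beta>1$, then $m^*=m_r^-=0$ and $m_r^+\sim(\beta-1)S(x)\Lambda_\beta\,r^{-2(\beta-1)}$.*

*(b) If $\beta=1$, then $m^*=m_r^-=0$ and $m_r^+=S(x)/(2\log r+O(1))$.*

*(c) If $0<\beta<1$, then $m_r^-=0<m^*$ for all $r$, so the lower bounds do not converge to $m^*$. The upper bounds satisfy*
$$|m_r^\pm-m^*|\sim\frac{m^*\Lambda_\beta^\pm}{(1-\beta)S(0)}\,r^{-2(1-\beta)}\tag{11}$$
*with the sign $+$.*

*(d) If $\beta<0$ is not an integer, then (11) holds with both signs. If $\beta$ is a negative integer, both errors are $O(e^{-cr})$.*

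**Proof.** Multiplying $L$ by a constant, we may assume $a'(0)=1$. Then $z^\beta s(z)$ and $z^{1-\beta}/(a(z)s(z))$ are analytic and positive on $[0,1]$, with value $1$ at $0$. The claims on $m^*$ and $m_r^-$ for $\beta>0$ follow from Section 3.2. If $\beta$ is a negative integer, $S$ is analytic on $[0,1]$ and Lemma 2(i) applies. We exclude this case from now on.

*The constants.* For $F\in\mathscr E$, the function $tF(t^2)$ is integrable on $\mathbb R$ and has exponential type at most $2$. The inequalities of Nikolskii and Bernstein for such functions [20] bound its derivative on $\mathbb R$ by $CM_1(F)$. Hence $F\le CM_1(F)$ on $[0,\infty)$, and the Phragmén–Lindelöf principle allows $C_F=CM_1(F)$. It follows that $M_\beta\ge cM_1$ for $\beta>1$, and $|M_\beta|\le CM_1$ for $\beta<1$. This proves positivity.

For finiteness, let $\chi$ be smooth with compact support in $[0,\infty)$. If $\chi\ne0$ vanishes near $0$, then $M_\beta(\chi^2)>0$. If $\beta<0$ and $\chi$ is nonincreasing and equal to $1$ near $0$, then
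$$M_\beta(\chi^2)=-\beta^{-1}\int_0^\infty(\chi^2)'\xi^\beta d\xi<0.$$
Approximate $\chi(t^2)$ in the Schwartz space by a real even function with compactly supported Fourier transform. Its square, after a dilation, is $F(t^2)$ for a rapidly decreasing $F\in\mathscr E$ such that $M_\beta(F)$ has the same sign as $M_\beta(\chi^2)$.

*Upper bounds on the errors.* Fix $F=\sum F_j\xi^j\in\mathscr E$ with $M_\beta(F)=\pm1$. Let $V(\xi):=\sum F_j\xi^j/(j+\beta)$, so that $\xi^\beta V(\xi)=\int_0^\xi F(t)t^{\beta-1}dt$. Subtracting a Taylor polynomial of $F$ in the formula $V(\xi)=\int_0^1F(\xi t)t^{\beta-1}dt$ shows that
$$|V(\xi)|\le C(1+|\xi|)^Ce^{2|\operatorname{Im}\sqrt\xi|}.$$
Fix $0<\delta<1$ and put $\rho:=(1-\delta)r$. Define $\tilde u(z):=\int_z^1\tilde w$, where
$$\tilde w(z):=\pm s(z)(\rho^2z)^\beta V(\rho^2z)=s(z)\Big(1\mp\int_{\rho^2z}^\infty F(\xi)\xi^{\beta-1}d\xi\Big).$$
By (3), $\pm L\tilde u\ge0$.

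For small fixed $\eta$, the function $\tilde u$ is holomorphic in the ellipse $\{\sin^2(\theta/2):|\operatorname{Im}\theta|\le\eta\}$ and is bounded there by $Cr^Ce^{2\rho\sinh(\eta/2)}$. Choose $\eta$ so that $2(1-\delta)\sinh(\eta/2)<\eta$. Then the Chebyshev truncation of $\tilde u$ at degree $r$ has $C^2$ error $O(e^{-cr})$. By Lemma 2(i), it remains to evaluate $\tilde u(x)/\tilde u(0)$.

If $\beta\ge1$, then $\tilde u(x)\le S(x)$ and
$$\tilde u(0)=\int_0^{\rho^2}F(\xi)\xi^{\beta-1}S(\xi/\rho^2)\,d\xi.$$
For $\beta>1$ this is asymptotic to $\rho^{2\beta-2}M_1(F)/(\beta-1)$, by dominated convergence. For $\beta=1$ and rapidly decreasing $F$, it equals $2\log r+O(1)$. If $\beta<1$, Fubini's theorem and dominated convergence give
$$\tilde u(x)=S(x)+o(\rho^{2\beta-2}),\qquad\tilde u(0)=S(0)\mp\Big(\frac{M_1(F)}{1-\beta}+o(1)\Big)\rho^{2\beta-2}.$$
This proves the upper bound in (b). Optimizing over $F$ and letting $\delta\to0$ proves the others.

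*Lower bounds on the errors.* We use the following consequence of (4) and Montel's theorem. Suppose that $q_r\in P_{r+d_0}$ is nonnegative on $[0,1]$ and $\int_0^1(1-y)q_r\,dy\le Cr^{-2}$. Then every subsequence of $q_r(\xi/r^2)$ has a further subsequence that converges locally uniformly on $\mathbb C$ to an element of $\mathscr E\cup\{0\}$.

Choose $u\in P_r$ whose error $\varepsilon:=|u(x)-m^*|$ is optimal up to $e^{-r}$, and put $f:=|Lu|$ on $[0,1]$. For $\beta\ge1$, normalize $u$ as in Lemma 2(ii). For $\beta\ne1$ we already know that $\varepsilon=O(r^{-2|\beta-1|})$, and we work along a subsequence realizing the lower limit of $r^{2|\beta-1|}\varepsilon$.

Let $\beta>1$. By (5), $Sf/(as)$ is a probability density. The factor $S/(as)$ is continuous, is at least $c(1-y)$, and equals $1/(\beta-1)$ at $0$. So we may assume $r^{-2}f(\xi/r^2)\to F(\xi)$. By (5), the mass of this density on $[K/r^2,1]$ is at most
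$$\varepsilon S(K/r^2)/S(x)\le CK^{1-\beta}.$$
No mass is lost in the limit, so $M_1(F)=\beta-1$. Applying Fatou's lemma to (5) at $z=x$ gives
$$\liminf r^{2\beta-2}\varepsilon\ge S(x)M_\beta(F)\ge(\beta-1)S(x)\Lambda_\beta.$$

Let $\beta=1$. By (5), $\int(1-y)f\le C\varepsilon$, and hence $f\le Cr^2\varepsilon$ on $[0,1/2]$. In (5) at $z=0$, split $S(y)$ into $\min(S(y),S(r^{-2}))$ and the remainder. We obtain
$$1\le\varepsilon\frac{S(r^{-2})}{S(x)}+Cr^2\varepsilon\int_0^{r^{-2}}\log\frac1{r^2y}\,dy=\varepsilon\,\frac{2\log r+O(1)}{S(x)}.$$

Let $\beta<1$. The factor $G/(as)$ in (6) is continuous, is at least $c(1-y)$, and equals $m^*/(1-\beta)$ at $0$. So we may assume $F_r(\xi):=r^{-2\beta}f(\xi/r^2)\to F(\xi)$. Moreover $\int_0^{r^2/2}F_r\le C$ and
$$\liminf r^{2-2\beta}\varepsilon\ge\frac{m^*M_1(F)}{1-\beta}.\tag{12}$$
By Lemma 2(iii) and the mean value theorem, $w/s=1/S(0)+O(\varepsilon)$ at some $z_r\in[1/4,1/2]$. The function $w/s$ is $z^\beta$ times an analytic function, and $\beta$ is not an integer. Hence (3) gives
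$$\frac{w(z_r)}{s(z_r)}=\pm\int_0^{z_r}\frac f{as}\,dy.$$
Substitute $y=\xi/r^2$. The part $\xi\le K$ converges by locally uniform convergence in $\mathbb C$, and the rest is $O(K^{\beta-1})$. Thus $M_\beta(F)=\pm1/S(0)$. Consequently $M_1(F)\ge\Lambda_\beta^\pm/S(0)$, and (12) completes the proof. $\Box$

**Remark 2.** The failure in (c) has a probabilistic explanation. For $0<\beta<1$ the process reaches $0$, but it can continue inside $[0,1]$ as a solution of the same SDE. The moment equations (2) do not force it to stop at its first visit.

## 6 Several variables

We return to the setting of Section 2, with $n\ge2$. Let $\beta_*:=\min_{\Gamma_0}\beta$.

**Theorem 3.** *Assume $\beta_*>0$ if $k\ge1$, and $\beta_*>1$ if $k=0$.*

*(a) We have $m^*=0$ and, for large $r$,*
$$\begin{aligned}\exp(-Cr^{2k/(2k+1)})\le m_r^+&\le\exp(-cr^{2k/(2k+1)})&&\text{if }k\ge1,\\ m_r^+&=r^{-2(\beta_*-1)+o(1)}&&\text{if }k=0.\end{aligned}$$

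*(b) For all $g$ outside a proper linear subspace, the gap $p_r^{\max}-p_r^{\min}$ obeys the same lower bounds.*

*(c) Suppose that $v^*$ extends to a $C^\infty$ function on $\overline{\mathscr X}$. Then $d_r^{\max}-d_r^{\min}$ is at most $r^{-2(\beta_*-1)+o(1)}$ if $k=0$, and it decays faster than any power of $r$ if $k\ge1$.*

The proof rests on two lemmas. We rescale $h_0$ so that $h_0<1$ on $\overline{\mathscr X}$, which preserves the hypotheses. We also fix $y_*\in\Gamma_0$ with $\beta(y_*)=\beta_*$.

**Lemma 4.** *Let $0<\beta'<\beta_*$, with $\beta'>1$ if $k=0$. Put $\varepsilon_r:=\exp(-cr^{2k/(2k+1)})$ if $k\ge1$, with $c$ small, and $\varepsilon_r:=r^{-2(\beta'-1)}$ if $k=0$. For large $r$ there is a polynomial $u$ such that*
$$u\in Q_{Cr},\qquad Lu\in Q_{Cr},\qquad u-1\in Q^0_{Cr},\qquad u(x)\le C\varepsilon_r.$$

**Proof of Lemma 4.** The polynomials $E$ and $E':=-Lh_0-\beta'E$ are positive on $\Gamma_0$. Choose $K$ large and then $t_0\in(0,h_0(x))$ small, so that $E+K(h_0-t_0)$ and $E'+K(h_0-t_0)$ are positive on $\overline{\mathscr X}$.

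We first find a univariate polynomial $U$ of degree $O(r)$, with $U(0)=1$, such that
$$U,\qquad w:=-U',\qquad f:=t^{k+1}w'+\beta'w$$
are nonnegative on $[0,1]$ and at most $\varepsilon:=C\varepsilon_r$ on $[t_0,1]$.

For $k\ge1$, apply Theorem 1(a) and Lemma 2(ii) with $a=t^{k+1}$, $b=\beta'$ and starting point $t_0$. Then use Markov's inequality on $[t_0,1]$.

For $k=0$, take an integer $J>\beta'$ and put, with $t=\sin^2(\theta/2)$,
$$f(t):=r^2\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^{2J},\qquad w(t):=t^{-\beta'}\int_0^tf(y)y^{\beta'-1}dy.$$
These are polynomials. They satisfy $f\le r^2\min(1,(r^2t)^{-J})$, $w\le Cr^{2-2\beta'}t^{-\beta'}$ and $\int_0^1w\ge c$. Divide both by $\int_0^1w$ and let $U(t):=\int_t^1w$.

In both cases the chain rule gives
$$L(U(h_0))=E\,f(h_0)+E'\,w(h_0).$$
Write
$$Ef(h_0)+K\varepsilon=\big(E+K(h_0-t_0)\big)f(h_0)+K\big((t_0-h_0)f(h_0)+\varepsilon\big).$$
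Both $f$ and $(t_0-t)f+\varepsilon$ are nonnegative on $[0,1]$. Substituting $h_0$ in their Markov–Lukács representations gives elements of $Q_{Cr}$, because $1-h_0$ has a fixed certificate by Schmüdgen's theorem. The factor $E+K(h_0-t_0)$ also has a fixed certificate. Hence $Ef(h_0)+K\varepsilon\in Q_{Cr}$, and likewise $E'w(h_0)+K\varepsilon\in Q_{Cr}$.

By (1), $\varphi$ and $L\varphi-1$ have fixed certificates too. Therefore $u:=U(h_0)+2K\varepsilon\varphi$ has the required properties. $\Box$

**Lemma 5.** *Let $\delta>0$. There is a neighborhood $O$ of $y_*$ in $\Gamma_0$ such that every $u\in P_r$ with $u\ge0$ and $Lu\ge0$ on $\overline{\mathscr X}$ satisfies*
$$\int_Ou\le K_r\,u(x).$$
*Here $K_r=\exp(Cr^{2k/(2k+1)})$ if $k\ge1$, and $K_r=Cr^{2(\beta_*-1+2\delta)}$ if $k=0$.*

**Proof of Lemma 5.** Write $h:=h_0$. The formal adjoint $L'$ satisfies
$$-L'\psi=\sum_{i,j}a_{ij}\partial_i\partial_j\psi+(2\operatorname{div}\mathbf A-\mathbf b)\cdot\nabla\psi+O(|\psi|).$$

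If $k\ge1$, take $\psi:=\exp(-Mh^{-k})$. Then $-L'\psi/\psi=(M^2k^2E+O(M))h^{-k-1}$. For large $M$ we get $-L'\psi\ge\psi$ near $\Gamma_0$.

If $k=0$, semidefiniteness of $\mathbf A$ forces $\mathbf A\nabla h=0$ on $\Gamma_0$. So near $\Gamma_0$ we have $\mathbf A\nabla h=h\mathbf V$, with $\mathbf V$ smooth and $\mathbf V\cdot\nabla h=E$. The derivative terms of $-L'$, applied to $h$, give
$$2\operatorname{div}(\mathbf A\nabla h)+Lh=(2-\beta)E+O(h).$$
Take $\psi:=h^\gamma$, with the variable exponent $\gamma:=\beta-1+\delta>0$. Then
$$\frac{-L'\psi}\psi=\frac{\gamma(\gamma+1-\beta)E}h+O(\log^2h).$$
Hence $-L'\psi\ge ch^{\gamma-1}$ near $\Gamma_0$.

Let $\chi\ge0$ be a cutoff supported in this region and equal to $1$ on a smaller collar $\mathscr N$ of $\Gamma_0$. Integrate by parts in the inequality $\int\chi\psi\,Lu\ge0$. There are no boundary terms, because $\psi$ and $\mathbf A\nabla h\cdot\nabla\psi$ tend to zero at $\Gamma_0$. For a compact set $\mathscr K\subset\mathscr X$ we obtain
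$$\int_{\mathscr N}u\,(-L'\psi)\le C\int_{\mathscr K}u\le C'u(x).\tag{13}$$
The last step is the weak Harnack inequality [6, Theorem 8.18], applied along chains of balls in $\mathscr X$.

For $y\in\Gamma_0$, let $u_y(t)$, $0\le t\le t_1$, be the restriction of $u$ to a short inward normal segment. It is a nonnegative polynomial of degree at most $r$, and $h$ is comparable to $t$ on the segment.

If $k\ge1$, apply (4) on $[\alpha,t_1]$ with $\alpha:=\frac12t_1r^{-2/(2k+1)}$. This gives
$$u(y)\le Cr^2e^{Cr\sqrt\alpha}\int_\alpha^{t_1}u_y\,dt\le Cr^2e^{Cr\sqrt\alpha+C\alpha^{-k}}\int_0^{t_1}u_y\psi\,dt.$$

If $k=0$, choose $O$ and $t_1$ so that $\gamma\le\bar\gamma:=\beta_*-1+2\delta$ on the segments starting in $O$. The Gauss–Radau rule for the weight $t^{\bar\gamma-1}$ has positive weights. Its weight at $0$ is the Christoffel function there, which has order $r^{-2\bar\gamma}$ [19, Section 4.5]. Hence
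$$u(y)\le Cr^{2\bar\gamma}\int_0^{t_1}u_y\,t^{\bar\gamma-1}dt\le C'r^{2\bar\gamma}\int_0^{t_1}u_y\,h^{\gamma-1}dt.$$

In both cases, integrate over $y\in O$ and use (13). $\Box$

**Proof of Theorem 3.** (a) The polynomial of Lemma 4 is feasible for the dual problem with $g=(1,0)$, at a degree $O(r)$. Since the dual bounds are monotone in the degree, this gives the upper bounds. It also gives $m^*\le m_r^+\to0$. Every super-solution for $g=(1,0)$ is nonnegative, by Dynkin's formula, and is at least $1$ on $\Gamma_0$. Lemmas 1 and 5 give the lower bounds.

(b) For $y\in\Gamma_0$ let $\omega(y):=\limsup_{z\to y}|v^*(z)-g_0(y)|$. The data $g$ for which $\omega$ vanishes almost everywhere near $y_*$ form a linear subspace. By (a), this subspace does not contain $(1,0)$.

Let $g$ lie outside it, and let $v^+,v^-\in P_r$ be a super- and a sub-solution. They enclose $v^*$ in $\mathscr X$ and $g_0$ on $\Gamma_0$. So $u:=v^+-v^-$ satisfies the hypotheses of Lemma 5, and $u\ge\omega$ on $\Gamma_0$. Hence $e_r^{\max}-e_r^{\min}\ge K_r^{-1}\int_O\omega$, where the integral is positive. Lemma 1 concludes.

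(c) We approximate a certificate made of differentiable squares, as in [1], and we absorb the error with Chebyshev polynomials, as in [2, 7].

Fix a box containing $\overline{\mathscr X}$ in its interior. Let $\|q\|_T$ be the sum of the moduli of the Chebyshev coefficients of $q$ on this box. This norm is submultiplicative. For a tensor Chebyshev polynomial $T$ we have $2(1\pm T)=(1\pm T)^2+1-T^2$. Moreover $1-T^2$ telescopes into square multiples of the quadratic box constraints, which have fixed certificates. Therefore
$$\|q\|_T\pm q\in Q_{Cr}\qquad\forall q\in P_r.\tag{14}$$

By ellipticity near $\Gamma_1$, we have $v^*=g_1$ there. So $v^*=g_1+h_1\zeta$ on $\overline{\mathscr X}$, for some $\zeta\in C^\infty(\mathbb R^n)$. The function $f:=L(g_1+h_1\zeta)$ vanishes to infinite order on $\overline{\mathscr X}$. Put $n_i:=\max(-h_i,0)$ and fix a large integer $J$. For large $K$, the functions
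$$\sigma_\pm:=\big(\pm f+Kn_0^{2J+1}+Kn_1^{2J+1}\big)^{1/2}$$
are $C^J$ on the box. Indeed, they vanish on $\overline{\mathscr X}$, they are positive outside it, and near $\Gamma_i$ they equal $n_i^{J+1/2}$ times a smooth function. We have
$$\pm f=\sigma_\pm^2+Kh_0(n_0^J)^2+Kh_1(n_1^J)^2.$$

Replace $\zeta$, $\sigma_\pm$ and $n_i^J$ by their Chebyshev truncations of degree $r$, and call the first one $\zeta_r$. The identity then holds up to a polynomial of degree $O(r)$ with norm at most $\delta_r=O(r^{-J+C_n})$, where $C_n$ depends only on $n$. Take $u$ from Lemma 4 and a constant $K'\ge\sup_r\|g_1+h_1\zeta_r-g_0\|_T$. By (1) and (14), the polynomials
$$v^\pm:=g_1+h_1\zeta_r\pm(\delta_r\varphi+K'u)$$
are feasible for the two dual problems at a degree $O(r)$. Their values at $x$ differ by $O(\delta_r+\varepsilon_r)$. Since $J$ and $\beta'<\beta_*$ are arbitrary, the claim follows. $\Box$

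## 7 Examples

### 7.1 Scalar examples

In the example of the introduction, $a=z^2$, $b=1+2z$ and $x=1/2$, so $k=1$ and $\beta=1$. For the payoff $z^2$ used in [9], the two bounds are $1-m_r^+$ and $1-m_r^-$. By Theorem 1, the upper bound equals $1$ at every degree, as observed in [9, Table 1]. The lower bound is
$$1-\exp\big(-(3\cdot2^{-1/3}+o(1))\,r^{2/3}\big).$$
The first entry of that table can be checked by hand. For $r=2$ and $w=1-cz$, the condition $aw'+bw\ge0$ means $c\le3/4$. This gives $m_2^+=7/20$.

For the Cox–Ingersoll–Ross process
$$dX=\kappa(\vartheta-X)\,dt+\sigma\sqrt X\,dW,\qquad\kappa,\vartheta,\sigma>0,$$
we have $k=0$ and $\beta=2\kappa\vartheta/\sigma^2$. By Theorem 2, the gap closes if and only if the Feller condition $\beta\ge1$ holds. It has order $r^{-2(\beta-1)}$ when $\beta>1$, and order $1/\log r$ when $\beta=1$.

### 7.2 Multivariate example

Let $h_0=|z|^2-1$ and $h_1=2-|z|^2$. For $\kappa>0$, consider
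$$d\mathbf X=\kappa\mathbf X\,dt+\sqrt2\,h_0(\mathbf X)^{(k+1)/2}\,d\mathbf W.$$
Here $E=4|z|^2$, $\beta=\kappa/2$ on the inner sphere, and (1) holds for an affine function of $h_0$. For $k=1$, the spurious exit probability is $\exp(-\Theta(r^{2/3}))$ in every dimension.

Now let $k=0$ and $\kappa>2$. On the outer sphere, $g_1$ is a finite sum of spherical harmonics. Each radial equation has a regular singular point at $|z|=1$, with exponents $0$ and $1-\kappa/2$. Its solution with value $1$ there is analytic and nondecreasing, so it can be scaled to match the outer data. Thus $v^*$ is smooth up to the boundary. By Theorem 3, the gap equals $r^{-(\kappa-2)+o(1)}$ for all $g$ outside a proper linear subspace.

## 8 Conclusion

A boundary that the process never visits can determine the accuracy of the moment-SOS hierarchy, even when the value function is constant. The rate depends on the order of vanishing of the noise and on the ratio of drift to noise. On an interval with one degenerate endpoint, we obtained the leading constant in every regime of convergence slower than geometric.

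In several variables two points remain open. For $k\ge1$, the constants $c$ and $C$ of Theorem 3(a) do not match. For general boundary data, our upper bound assumes a smooth value function (see [5] for related regularity theory), and it matches the lower bound only when $k=0$. It would also be useful to let the degenerate and nondegenerate parts of the boundary meet, as they do in stochastic volatility models.

## References

[1] F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. SIAM J. Optim. 33:2137–2159, 2023.

[2] L. Baldi, L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. SIAM J. Appl. Algebra Geom. 8:1–25, 2024.

[3] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[4] E. Carneiro, C. González-Riquelme, L. Oliveira, A. Olivo, S. Ombrosi, A. P. Ramos, M. Sousa. Sharp embeddings between weighted Paley–Wiener spaces. Preprint, 2023.

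[5] C. L. Epstein, R. Mazzeo. Degenerate diffusion operators arising in population biology. Princeton University Press, 2013.

[6] D. Gilbarg, N. S. Trudinger. Elliptic partial differential equations of second order. 2nd edition, Springer, 1983.

[7] S. Gribling, E. de Klerk, J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.

[8] K. Helmes, S. Röhl, R. H. Stockbridge. Computing moments of the exit time distribution for Markov processes by linear programming. Oper. Res. 49:516–530, 2001.

[9] D. Henrion, M. Junca, M. Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009, 2021.

[10] I. Karatzas, S. E. Shreve. Brownian motion and stochastic calculus. 2nd edition, Springer, 1991.

[11] J. B. Lasserre, T. Prieto-Rumeau. SDP vs. LP relaxations for the moment approach in some performance evaluation problems. Stoch. Models 20:439–456, 2004.

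[12] J. B. Lasserre, T. Prieto-Rumeau, M. Zervos. Pricing a class of exotic options via moments and SDP relaxations. Math. Finance 16:469–494, 2006.

[13] E. Levin, D. S. Lubinsky. Orthogonal polynomials for exponential weights. Springer, 2001.

[14] G. F. Miller. On the convergence of the Chebyshev series for functions possessing a singularity in the range of representation. SIAM J. Numer. Anal. 3:390–409, 1966.

[15] E. B. Saff, V. Totik. Logarithmic potentials with external fields. Springer, 1997.

[16] C. Schlosser, M. Tacchi. Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934, 2024.

[17] C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

[18] K. Schmüdgen. The K-moment problem for compact semi-algebraic sets. Math. Ann. 289:203–206, 1991.

[19] G. Szegő. Orthogonal polynomials. 4th edition, American Mathematical Society, 1975.

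[20] A. F. Timan. Theory of approximation of functions of a real variable. Pergamon Press, 1963.

[21] Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
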